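\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\Sy}{\mathcal S}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{trace}
\newenvironment{proof}{\noindent{\bf Proof.} }{\hfill$\Box$\par\medskip}

\begin{document}
\title{On the codimension of duality failure\\ in linear copositive programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extended dual of Kostyukova and Tchemisova is built in levels, and for every solvable linear copositive problem some finite number of levels gives strong duality. We ask how rare the problems are for which a given number $m$ of levels is not enough.

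For $m\ge1$, the dual optimum is unattained (with zero gap) on a set of data of codimension $m+2$, the dual is infeasible in codimension $m+4$, and the gap is finite and positive in codimension $m+5$. For the standard dual, $m=0$, the three numbers are $1$, $3$ and $4$. These are lower bounds for all problem sizes, and they are exact in an explicit wide range of sizes. Consequently, $k-1$ levels suffice for a generic family with $k\ge2$ parameters, and this is best possible. The bounds are attained by problems of singularity degree one, whereas a semidefinite problem of singularity degree one never needs more than one level.
\end{abstract}

\noindent{\bf Key words.} Copositive programming, strong duality, extended dual, immobile indices, genericity, semialgebraic sets.

\section{Introduction}

In a problem of linear {\it copositive programming}, a linear function is minimized subject to the condition that an affine matrix function be copositive. Many hard combinatorial and quadratic problems can be written in this form (see the survey \cite{Bomze}).

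When the Slater condition is violated, the standard dual of a solvable problem can fail in three ways. Its optimal value can be correct but unattained, it can be infeasible, or it can leave a finite positive gap. For {\it semidefinite programming} (SDP), these defects are removed by the extended dual of Ramana \cite{Ramana}, which is closely tied to facial reduction \cite{RTW,PatakiExt}. Kostyukova and Tchemisova \cite{KT} used {\it immobile indices} to obtain a dual of the same shape for copositive problems. It has $m$ levels, each containing a completely positive matrix of doubled order, and it is exact once $m$ is large enough. Further explicit duals and regularization algorithms appear in \cite{KTexact,KTreg}, and the constraint systems for which the standard dual works for every objective are characterized in \cite{KTD}.

The question raised in \cite{KT} is how large $m$ must be in the worst case. Here we ask a different one: {\it how exceptional is a problem for which $m$ levels are not enough?} Such problems form a semialgebraic set, so the natural measure is its codimension. This is the number of parameters that a family of problems must have before the failure can persist under small perturbations of the family.

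The earlier results of this kind concern the standard dual. The Slater condition, strict complementarity and nondegeneracy are generic in conic programming \cite{PT,DJS}; see \cite{BDL} for a semialgebraic approach to genericity. For our question, this gives the lower bound $1$ for every $m$ and every kind of failure. The closest work is that of Jiang and Sturmfels \cite{JS}. They proved that the badly behaved semidefinite systems of Pataki \cite{PatakiBad} have codimension exactly one, and they identified the components of the resulting hypersurface. Normal forms for several classes of pathological semidefinite problems are given in \cite{PatakiGap,PatakiSC}. We know of no earlier estimate for copositive problems that depends on the level or distinguishes the three kinds of failure.

We determine all these codimensions:
\begin{center}
\begin{tabular}{l|ccc}
 & zero gap, unattained & infeasible dual & finite positive gap\\ \hline
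standard dual & $1$ & $3$ & $4$\\
$m\ge1$ levels & $m+2$ & $m+4$ & $m+5$
\end{tabular}
\end{center}
Each entry is a lower bound for all problem sizes and is exact in the range (\ref{range}) below. Thus the first level gains two units of codimension, and each further level gains exactly one. At every level, an infinite gap is more common than a finite one.

The lower bounds come from a differential equation on the set of degenerate problems. They are matched by a construction on a graph glued from odd wheels, in which a chain of immobile indices, each revealed by the previous one, persists for all values of the parameters. The Slater condition for the constructed problems is restored by a single step of facial reduction. So the number of levels in the copositive dual, unlike that in Ramana's dual, is not bounded in terms of the singularity degree.

In section 2 we describe the levels of the extended dual by a chain of convex cones. Section 3 contains the lower bounds. Section 4 contains the construction and the main theorem. In section 5 we make the comparison with SDP and show that finite positive gaps of the standard semidefinite dual also first occur in codimension four. Section 6 concludes.

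\section{The copositive problem and its extended dual}

Let $\Sy(p)$ be the space of real symmetric $p\times p$ matrices, and write $A\bullet B=\tr(AB)$. The unit vectors of $\R^p$ are $e_1,\dots,e_p$, and $\supp t=\{i:t_i\ne0\}$. The symbol $\cone$ denotes the set of finite nonnegative combinations, and $K^*$ is the cone dual to $K$. The copositive and completely positive cones
$$\COP^p=\{H\in\Sy(p):t^\top Ht\ge0\ \ \forall t\in\R^p_+\},\qquad \CP^p=\cone\{tt^\top:t\in\R^p_+\}$$
are closed and dual to each other.

A {\it pencil} is a linear map $\A(y)=\sum_{j=0}^ny_jA_j$ from $\R^{n+1}$ to $\Sy(p)$. For any $p\times p$ matrix $W$, put $\A^*(W)=(W\bullet A_j)_{j=0}^n$. We consider the problem
\begin{equation}\label{P}
\min_{x\in\R^n}\ c^\top x\quad\mbox{s.t.}\quad \A(1,x)\in\COP^p .
\end{equation}
Its data $(\A,c)$ form a point of the space $\Omega=\Sy(p)^{n+1}\times\R^n$. The problem is {\it solvable} if it has an optimal solution $x^0$. In that case we use the notation
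\begin{equation}\label{gh}
K=\{y\in\R^{n+1}:\A(y)\in\COP^p\},\qquad g=(-c^\top x^0,\,c),\qquad h=(1,0,\dots,0).
\end{equation}

The extended dual with $m\ge0$ levels is
\begin{equation}\label{ED}\begin{split}
\max\ \ &-(U+W_m)\bullet A_0\\
\mbox{s.t.}\ \ &(U+W_m)\bullet A_j=c_j,\ \ j=1,\dots,n,\qquad U\in\CP^p,\quad W_0=0,\\
&\A^*(U_k+W_{k-1})=0,\quad
\begin{pmatrix}U_k&W_k\\W_k^\top&D_k\end{pmatrix}\in\CP^{2p},\quad k=1,\dots,m.
\end{split}\end{equation}
For $m=0$ it is the standard dual. We call it {\it exact} if it has a feasible solution of value $c^\top x^0$.

\begin{proposition}[{\cite[Theorem 1]{KT}}]\label{pKT}
If problem (\ref{P}) is solvable, then (\ref{ED}) is exact for some finite $m$.
\end{proposition}

Given a pencil, set $Z_0=\{0\}$ and define for $k\ge0$
\begin{equation}\label{chain}\begin{split}
C_k&=\A^*(\CP^p)+\cone\{\A^*(\tau\lambda^\top):\tau\in Z_k,\ \lambda\in\R^p_+\},\\
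\Lambda_k&=C_k\cap(-C_k),\qquad Z_{k+1}=\{\tau\in\R^p_+:\A^*(\tau\tau^\top)\in\Lambda_k\}.
\end{split}\end{equation}
One may think of $Z_k$ as the set of immobile indices that can be detected with $k$ levels. By induction, the sets $Z_k$, the convex cones $C_k$ and the subspaces $\Lambda_k$ are nondecreasing in $k$. We shall often use the following property of a convex cone and its lineality space:
\begin{equation}\label{sum}
\mbox{if a sum of elements of $C_k$ lies in $\Lambda_k$, then so does each term.}
\end{equation}

\begin{proposition}\label{pchain}
For any pencil, the following statements hold.
\begin{itemize}
\item[(i)] Problem (\ref{ED}) has a feasible solution of value $\alpha$ if and only if $(-\alpha,c)\in C_m$.
\item[(ii)] If $\tau\in Z_1$, $\lambda\in\R^p$ and $\supp\lambda\subset\supp\tau$, then $\A^*(\tau\lambda^\top)\in\Lambda_1$.
\item[(iii)] If $C_l\ne C_m$ for some $l>m$, then $Z_{k+1}\ne Z_k$ for $0\le k\le m$, and $\Lambda_k\ne\Lambda_{k-1}$ for $1\le k\le m$.
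\end{itemize}
\end{proposition}
\begin{proof}
(i) It suffices to show that the matrices $W_k$ allowed by the first $k$ levels of (\ref{ED}) form the cone $\mathcal W_k=\cone\{\tau\lambda^\top:\tau\in Z_k,\ \lambda\ge0\}$. This holds for $k=0$. Assume it for $k-1$. A completely positive factorization of the $k$th block matrix gives
$$U_k=\sum_i\tau_i\tau_i^\top,\qquad W_k=\sum_i\tau_i\lambda_i^\top,\qquad\tau_i,\lambda_i\ge0 .$$
The equation $\A^*(U_k+W_{k-1})=0$ and (\ref{sum}) imply $\tau_i\in Z_k$.

Conversely, let $\tau_i\in Z_k$ and $\lambda_i\ge0$. By (\ref{chain}), there are $U'\in\CP^p$ and $W_{k-1}\in\mathcal W_{k-1}$ with $\A^*(\sum_i\tau_i\tau_i^\top+U'+W_{k-1})=0$. Then $U_k=\sum_i\tau_i\tau_i^\top+U'$, $W_k=\sum_i\tau_i\lambda_i^\top$ and $D_k=\sum_i\lambda_i\lambda_i^\top$ satisfy the constraints of level $k$.

(ii) For large $\rho$ we have $\rho\tau\pm\lambda\ge0$, so $\rho\A^*(\tau\tau^\top)\pm\A^*(\tau\lambda^\top)\in C_1$. The first term lies in $\Lambda_0\subset\Lambda_1$.

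(iii) If $Z_{k+1}=Z_k$, then the recursion (\ref{chain}) is stationary and $C_l=C_k$ for all $l\ge k$. If $\Lambda_k=\Lambda_{k-1}$, then $Z_{k+1}=Z_k$.
\end{proof}

The next estimate loses one square root per level, as in the argument of Sturm \cite{Sturm} for SDP.

\begin{proposition}\label{pest}
Let $u\in C_k$ and let $B\subset\R^{n+1}$ be bounded. There is a constant $M$ such that
$$u^\top y\ge-M\delta^{1/2^k}\quad\mbox{whenever}\quad y\in B,\ \ 0\le\delta\le1,\ \ \A(y)+\delta I\in\COP^p .$$
In particular, $C_k\subset K^*$ and $K\subset\Lambda_k^\perp$.
\end{proposition}
\begin{proof}
It is enough to consider the generators of $C_k$. If $u=\A^*(U)$ with $U\in\CP^p$, then $u^\top y\ge-\delta\tr U$. This also settles the case $k=0$. Let $u=\A^*(\tau\lambda^\top)$ with $\tau\in Z_k$, $\lambda\ge0$, $k\ge1$, and put $H=\A(y)+\delta I$. Since $-\A^*(\tau\tau^\top)\in C_{k-1}$, induction gives $\tau^\top H\tau\le M'\delta^{1/2^{k-1}}$. Copositivity of $H$ implies
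$$\lambda^\top H\tau\ge-(\tau^\top H\tau)^{1/2}(\lambda^\top H\lambda)^{1/2},$$
and the estimate follows from $u^\top y=\lambda^\top H\tau-\delta\lambda^\top\tau$.
\end{proof}

For a solvable problem, let
$$J_m=\{\mu\in\R:g+\mu h\in C_m\}.$$
By Proposition \ref{pchain}(i), $J_m$ consists of the differences between $c^\top x^0$ and the values of feasible solutions of (\ref{ED}). By Proposition \ref{pest}, $J_m\subset[0,\infty)$. The dual is exact if and only if $0\in J_m$. Hence the solvable problems for which $m$ levels are not enough are divided into three subsets of $\Omega$:
\begin{align*}
\mathcal N_m&:\quad \inf J_m=0,\ \ 0\notin J_m&&\mbox{(zero gap, optimum not attained)},\\
\mathcal I_m&:\quad J_m=\emptyset&&\mbox{(infeasible dual)},\\
\mathcal G_m&:\quad 0<\inf J_m<\infty&&\mbox{(finite positive gap)}.
\end{align*}
Note also that $g\in K^*$, by Propositions \ref{pKT}--\ref{pest}. The following fact is standard, and we include the short proof.

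\begin{lemma}\label{lrec}
If $(\A,c)\in\mathcal I_m\cup\mathcal G_m$, then there is a nonzero $d\in K$ with $g^\top d=h^\top d=0$.
\end{lemma}
\begin{proof}
Suppose there is no such $d$, and let $\mu>0$. Then $g+\mu h$ is positive on all nonzero vectors of the cone $\{y\in K:y_0\ge0\}=(C_0+\R_+h)^*$. It therefore lies in the interior of the closure of the convex cone $C_0+\R_+h$, and hence in this cone. So $J_0\subset J_m$ contains a number not exceeding $\mu$. As $\mu>0$ is arbitrary, $\inf J_m=0$, which is a contradiction.
\end{proof}

By the theorems of Carath\'eodory and Tarski--Seidenberg, the sets (\ref{chain}) depend semialgebraically on $\A$, and $\mathcal N_m$, $\mathcal I_m$, $\mathcal G_m$ are semialgebraic. We use the following facts about semialgebraic sets and maps (see \cite[Chapters 4, 6, 7]{vdD}).
\begin{itemize}
\item A semialgebraic family of nonempty sets has a semialgebraic selection.
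\item The domain of a map is a finite union of $C^2$ submanifolds, on each of which the map is of class $C^2$.
\item If all fibres of a surjection $S\to S'$ have dimension at most (at least) $r$, then $\dim S$ is at most (at least) $\dim S'+r$.
\item The boundary of a subset of $\R^N$ has dimension less than $N$.
\end{itemize}
The empty set has codimension $+\infty$.

\section{Lower bounds for the codimension}

We begin with the constraints alone. In the next lemma the codimension is taken in the space $\Sy(p)^{n+1}$ of pencils.

\begin{lemma}\label{lflow}
Let $\Sigma$ be a semialgebraic set of pencils, each of which satisfies $Z_1\ne\{0\}$ and $\dim\Lambda_1^\perp\ge r$. Then $\codim\Sigma\ge r$. If, in addition, $Z_2\ne Z_1$ for every pencil in $\Sigma$, then $\codim\Sigma\ge r+1$.
\end{lemma}
\begin{proof}
Since $Z_1\ne\{0\}$, each $\A\in\Sigma$ admits vectors $\tau_i\in\R^p_+$, $i=1,\dots,p(p+1)/2$, such that
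$$U:=\sum_i\tau_i\tau_i^\top\quad\mbox{satisfies}\quad\A^*(U)=0,\quad\tr U=1.$$
By (\ref{sum}), all $\tau_i$ lie in $Z_1$. Under the additional assumption, choose also $\sigma\in Z_2\setminus Z_1$ with $\sigma^\top\sigma=1$. We make these choices semialgebraically. After replacing $\Sigma$ by a subset of the same dimension, we may assume that $\Sigma$ is a $C^2$ manifold and that $\tau_i$ and $\sigma$ are $C^2$ functions on it.

Let $\dot\A$ be a tangent vector to $\Sigma$ at $\A$, and let $\dot\tau_i$ be the derivative of $\tau_i$ along it. A vanishing coordinate of $\tau_i$ is at its minimum, so $\supp\dot\tau_i\subset\supp\tau_i$. Differentiating $\A^*(U)=0$ and using Proposition \ref{pchain}(ii), we get
$$\dot\A^*(U)=-2\sum_i\A^*(\tau_i\dot\tau_i^\top)\in\Lambda_1 .$$
Thus the tangent space is contained in
\begin{equation}\label{Theta}
\Theta(\A)=\{\dot\A:\dot\A^*(U)\in\Lambda_1\}.
\end{equation}
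The map $\dot\A\mapsto\dot\A^*(U)$ is onto $\R^{n+1}$ because $U\ne0$. Hence $\codim\Theta(\A)=\dim\Lambda_1^\perp\ge r$, and the first assertion follows.

For the second assertion, suppose that $\codim\Sigma=r$. Then the tangent space equals (\ref{Theta}) at every point of $\Sigma$. Consider the vector field
\begin{equation}\label{ode}
\dot A_j=(\sigma^\top A_j\sigma)\,I,\qquad j=0,\dots,n .
\end{equation}
For this field, $\dot\A^*(U)=\A^*(\sigma\sigma^\top)$, which lies in $\Lambda_1$ since $\sigma\in Z_2$. So (\ref{ode}) is tangent to $\Sigma$.

Fix $\A\in\Sigma$, let $\A_\theta\in\Sigma$ be an integral curve starting at $\A$, and let $U_\theta$, $\sigma_\theta$ be the values of $U$, $\sigma$ along it. The matrices of $\A_\theta$ have the form $A_j+u_j(\theta)I$, where
$$\dot u(\theta)=\A^*(\sigma_\theta\sigma_\theta^\top)+u(\theta),\qquad u(0)=0 .$$
Solving this equation, and using $0=\A_\theta^*(U_\theta)=\A^*(U_\theta)+u(\theta)$, we obtain
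$$u(\theta)=\A^*\Big(\int_0^\theta e^{\theta-\rho}\sigma_\rho\sigma_\rho^\top\,d\rho\Big),\qquad -u(\theta)=\A^*(U_\theta).$$
For small $\theta\ge0$, both arguments of $\A^*$ are completely positive. Therefore $u(\theta)$ lies in the subspace $\Lambda_0$ of the fixed pencil $\A$, and so does $\dot u(0)=\A^*(\sigma_0\sigma_0^\top)$. This means that $\sigma_0\in Z_1$, contrary to the choice of $\sigma$.
\end{proof}

Put
$$\kappa_0=1,\qquad\kappa_m=m+2\quad\mbox{for }m\ge1 .$$

\begin{lemma}[Lower bounds]\label{llow}
For all $n$, $p$ and $m$,
$$\codim\mathcal N_m\ge\kappa_m,\qquad\codim\mathcal I_m\ge\kappa_m+2,\qquad\codim\mathcal G_m\ge\kappa_m+3 .$$
\end{lemma}
\begin{proof}
Let $\mathcal E$ be one of the three sets. Put $(f,\chi)=(1,0)$ for $\mathcal N_m$, $(f,\chi)=(2,0)$ for $\mathcal I_m$, and $(f,\chi)=(2,1)$ for $\mathcal G_m$. We claim that every problem in $\mathcal E$ has the following properties.
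\begin{itemize}
\item[(A)] $g\in K^*$, and $K\cap g^\perp$ contains $f$ linearly independent vectors.
\item[(B)] $Z_1\ne\{0\}$ and $\dim\Lambda_1^\perp\ge f+m$. If $m\ge1$, then $Z_2\ne Z_1$.
\item[(C)] If $\chi=1$, then $h$ is a boundary point of $K^*+\R g$.
\end{itemize}
For (A), take the vector $(1,x^0)$ and, when $f=2$, the vector $d$ from Lemma \ref{lrec}.

For (B), note that $g\notin C_m$, while $g\in C_l$ for some $l$ by Proposition \ref{pKT}. Proposition \ref{pchain}(iii) gives the statements about $Z_1$ and $Z_2$. If $m=0$, the dimension bound follows from (A) and $K\subset\Lambda_1^\perp$. Let $m\ge1$. The subspace $\Lambda_m^\perp$ contains $K\cap g^\perp$, and it is not contained in $g^\perp$ because $g\notin\Lambda_m$. So $\dim\Lambda_m^\perp\ge f+1$. The inclusions $\Lambda_1\subset\dots\subset\Lambda_m$ are strict, whence $\dim\Lambda_1^\perp\ge f+m$.

For (C), take $\mu\in J_m$. Then $\mu>0$ and $g+\mu h\in K^*$, so $h\in K^*+\R g$. The nonzero functional $d$ is nonnegative on this cone and vanishes at $h$. The claim is proved.

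Properties (A)--(C) are invariant under linear changes of the variable $y$. Hence they hold for every triple in the semialgebraic set
$$\widetilde{\mathcal E}=\{(\A\circ S,\ S^\top g,\ S^\top h):(\A,c)\in\mathcal E,\ S\in GL_{n+1}(\R)\}\subset\Sy(p)^{n+1}\times\R^{n+1}\times\R^{n+1}.$$
We estimate its codimension one component at a time.

By (B) and Lemma \ref{lflow}, the pencils that occur have codimension at least $\kappa_m+f-1$.

For a fixed pencil, the second components have codimension at least $f$. Indeed, let $g'$ be a point of a $C^1$ manifold contained in $K^*$. Every $y\in K$ orthogonal to $g'$ defines a linear function that is minimized over this manifold at $g'$. So $y$ is normal to the manifold, and (A) provides $f$ independent normals.

When the first two components are fixed, the third has codimension at least $\chi$ by (C). Altogether,
$$\codim\widetilde{\mathcal E}\ge\kappa_m+2f-1+\chi .$$

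On the other hand, the fibre of $\widetilde{\mathcal E}$ over any nonzero third component contains a semialgebraic copy of $\mathcal E$. So $\dim\widetilde{\mathcal E}\ge\dim\mathcal E+n+1$. The space of triples has dimension $\dim\Omega+n+2$. Therefore
$$\codim\mathcal E\ge\codim\widetilde{\mathcal E}-1\ge\kappa_m+2(f-1)+\chi,$$
as required.
\end{proof}

\section{Problems attaining the lower bounds}

In this section we assume that
\begin{equation}\label{range}
p\ge13m+16,\qquad 43m+44\le n\le\binom{p-13m-15}{2}.
\end{equation}

Let $G$ be a graph with vertices $1,\dots,q$, where $q<p$. The indices $q+1,\dots,p$ are regarded as adjacent to nothing. Denote by $\Sy_G$ the subspace of $\Sy(p)$ whose matrices can be nonzero only in the first $q$ diagonal positions and on the edges of $G$. Let $\pi$ be the orthogonal projection onto $\Sy_G$. We call $H\in\Sy_G$ {\it $G$-copositive} if $t^\top Ht\ge0$ for all $t\ge0$ whose support is a clique of $G$. The following observation uses the argument of Motzkin and Straus \cite{MS}.

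\begin{lemma}\label{lMS}
Let $H\in\Sy(p)$. Suppose that $\pi(H)$ is $G$-copositive, $H_{ii}\ge0$ for $i>q$, and
\begin{equation}\label{dom}
2H_{ij}>H_{ii}+H_{jj}\quad\mbox{for all distinct nonadjacent }i,j\in\{1,\dots,p\}.
\end{equation}
Then $H\in\COP^p$.
\end{lemma}
\begin{proof}
By (\ref{dom}), the form $t^\top Ht$ is strictly concave in the direction $e_i-e_j$ for nonadjacent $i,j$. So a minimizer of the form over the standard simplex is supported on a clique of $G$ or on a single index $i>q$.
\end{proof}

Our building block is the {\it wheel} with hub $v$ and rim $(r_1,\dots,r_5)$. Its edges are $vr_i$ and $r_ir_{i+1}$, with subscripts taken modulo $5$. Given positive numbers $\beta_1,\dots,\beta_5$, we attach to it the vectors
\begin{equation}\label{tau}
\tau_i=(\beta_i+\beta_{i+1})e_v+e_{r_i}+e_{r_{i+1}},\qquad i=1,\dots,5 .
\end{equation}
Their rim parts are the minimal zeros of the Horn matrix \cite{HN}.

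\begin{lemma}\label{lwheel}
A symmetric matrix $H$ satisfies
\begin{equation}\label{weq}
(H\tau_i)_j=0\quad\mbox{for all } j\in\supp\tau_i,\ \ i=1,\dots,5,
\end{equation}
if and only if there are numbers $\xi$, $\zeta$ such that for all $i$
\begin{equation}\label{wsol}
H_{vv}=\xi,\quad H_{vr_i}=-\beta_i\xi,\quad H_{r_ir_i}=\beta_i^2\xi+\zeta,\quad H_{r_ir_{i+1}}=\beta_i\beta_{i+1}\xi-\zeta .
\end{equation}
In this case, for $t$ supported on $\{v,r_i,r_{i+1}\}$,
\begin{equation}\label{wform}
t^\top Ht=\xi\,(t_v-\beta_it_{r_i}-\beta_{i+1}t_{r_{i+1}})^2+\zeta\,(t_{r_i}-t_{r_{i+1}})^2 .
\end{equation}
\end{lemma}
\begin{proof}
Assume (\ref{weq}) and put $\xi=H_{vv}$. The equations with $j=v$ say that the numbers $H_{vr_i}+\beta_i\xi$ at neighbouring rim vertices have zero sum. The rim has odd length, so all these numbers vanish. The equations with $j=r_i$ and $j=r_{i+1}$ then become
$$H_{r_ir_i}-\beta_i^2\xi=\beta_i\beta_{i+1}\xi-H_{r_ir_{i+1}}=H_{r_{i+1}r_{i+1}}-\beta_{i+1}^2\xi .$$
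The common value does not depend on $i$, and we call it $\zeta$. Conversely, (\ref{wsol}) gives (\ref{wform}), and both linear forms in (\ref{wform}) vanish at $\tau_i$.
\end{proof}

The next lemma is the main step of the construction.

\begin{lemma}\label{lmain}
Let (\ref{range}) hold and let $\nu\in\{n+1,n+2\}$. There are a graph $G$ with $q<p$ vertices and $\dim\Sy_G=\nu$, and a semialgebraic set $\mathcal U\subset(\Sy_G\cap\CP^p)\setminus\{0\}$, invariant under positive scaling, such that
$$\dim\mathcal U\ge\nu-\kappa_m$$
and the following holds. For each $U\in\mathcal U$ there are linearly independent matrices $H^0,H^1\in\Sy_G\cap U^\perp$ with these properties:
\begin{itemize}
\item[(a)] the $G$-copositive matrices orthogonal to $U$ are exactly the nonnegative multiples of $H^0$;
\item[(b)] for small $\ep\ge0$ there are $G$-copositive matrices $H(\ep)=H^0+\ep H^1+O(\ep^2)$ with $0\le U\bullet H(\ep)=O(\ep^{2^{m+1}})$;
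\item[(c)] if a pencil satisfies $\A^*(U)=0$, then $\pi\A(y)\in\spn\{H^0,H^1\}$ for all $y\in\Lambda_m^\perp$.
\end{itemize}
\end{lemma}
\begin{proof}
We first construct an example with at most $13m+15$ vertices and with $\dim\Sy_G=\nu_0\le43m+45$. In the final step we enlarge it to dimension $\nu$.

For $m=0$, let $G$ be a single edge, so that $\nu_0=3$, and let
$$\mathcal U=\{\tau\tau^\top:\tau=\alpha_1e_1+\alpha_2e_2,\ \alpha_1,\alpha_2>0\}.$$
This set has dimension $2$. With $\bar\tau=\alpha_2e_1-\alpha_1e_2$, put
$$H^0=\bar\tau\bar\tau^\top,\qquad H^1=\tau\bar\tau^\top+\bar\tau\tau^\top,\qquad H(\ep)=(\bar\tau+\ep\tau)(\bar\tau+\ep\tau)^\top .$$
A copositive matrix of order two annihilates each of its positive zeros, which gives (a). Property (b) is immediate, and (c) holds because $H^0$ and $H^1$ span $\Sy_G\cap U^\perp$.

In Steps 1--6 we let $m\ge1$ and $s=m+1$.

\medskip
{\it Step 1. The graph.} For $k=1,\dots,s$, take three wheels:
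\begin{itemize}
\item a {\it main wheel} with hub $a_k$ and rim $(b_k',\,b_k'',\,*\,,\,a_{k+1},\,*)$;
\item two {\it side wheels} with hubs $b_k'$ and $b_k''$, each with a rim of the form $(o,*,*,*,*)$.
\end{itemize}
Each asterisk stands for a new vertex, and the vertex $o$ is common to all side wheels. Let $G$ be the union of these $3s$ wheels. It has $13s+2$ vertices and $30s$ edges, so $\nu_0=43s+2=43m+45$.

Two wheels share at most one vertex. Hence a triangle that is not contained in a wheel has its edges in three different wheels, and all its vertices are among $a_k,b_k',b_k'',o$. The edges between these vertices are $a_ka_{k+1}$, $a_kb_k'$, $a_kb_k''$, $b_k'b_k''$, $ob_k'$ and $ob_k''$. So the only such triangles are the {\it links} $\{b_k',b_k'',o\}$. The common neighbours of $b'_k$ and $b''_k$ are $a_k$ and $o$, and they are not adjacent. It follows that the maximal cliques of $G$ are the triangles of the wheels and the $s$ links.

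\medskip
{\it Step 2. The set $\mathcal U$.} Choose positive numbers $\beta_1,\dots,\beta_5$ separately for each wheel, and let $\mathcal T$ be the set of all $15s$ vectors (\ref{tau}). Let $\mathcal U$ consist of the matrices
\begin{equation}\label{U}
U=\Delta\Big(\gamma_0e_{a_1}e_{a_1}^\top+\sum_{\tau\in\mathcal T}\gamma_\tau\tau\tau^\top\Big)\Delta,
\end{equation}
where all the $\beta$'s and $\gamma$'s are arbitrary positive numbers and $\Delta$ is an arbitrary positive diagonal matrix.

Let $\mathcal V$ be the space of $H\in\Sy_G$ satisfying (\ref{weq}) for every wheel. For $H\in\mathcal V$, let $\xi_k,\zeta_k$ be the numbers given by Lemma \ref{lwheel} for the $k$th main wheel, and let $\eta=H_{oo}$. In the formulas for a given $k$, the $\beta_i$ belong to the main wheel, and $\beta',\beta''$ denote the numbers $\beta_1$ of the two side wheels. By (\ref{wsol}),
\begin{equation}\label{rel}\begin{gathered}
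\xi_{k+1}=\zeta_k+\beta_4^2\xi_k,\qquad H_{b_k'b_k'}=\zeta_k+\beta_1^2\xi_k,\qquad H_{b_k''b_k''}=\zeta_k+\beta_2^2\xi_k,\\
H_{b_k'o}=-\beta'H_{b_k'b_k'},\qquad H_{b_k''o}=-\beta''H_{b_k''b_k''}.
\end{gathered}\end{equation}
The side wheel with hub $b_k'$ has $\xi=H_{b_k'b_k'}$ and $\zeta=\eta-(\beta')^2\xi$, and similarly for $b_k''$. The wheels share only diagonal entries, and these relations express all the compatibility conditions between them. Thus
\begin{equation}\label{coord}
\xi_1,\ \zeta_1,\dots,\zeta_s,\ \eta
\end{equation}
are free linear coordinates on $\mathcal V$. For $H\in\mathcal V$ and $t=t'e_{b_k'}+t''e_{b_k''}+t_oe_o$, we have
\begin{equation}\label{link}
t^\top Ht=\xi_k(\beta_1t'+\beta_2t'')^2+\zeta_k(t'-t'')^2-2t_o\big(\beta'H_{b_k'b_k'}t'+\beta''H_{b_k''b_k''}t''\big)+\eta t_o^2 .
\end{equation}

\medskip
{\it Step 3. The dimension of $\mathcal U$.} Consider the differential of the parametrization (\ref{U}) at the point where $\Delta=I$, all $\gamma$'s equal $1$ and all $\beta$'s equal $1/2$. Let $H\in\Sy_G$ be orthogonal to its image. The derivative in $\gamma_0$ gives $H_{a_1a_1}=0$.

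In each wheel, the derivative in $\beta_i$ gives $(H\tau_{i-1})_v+(H\tau_i)_v=0$. The rim is odd, so $(H\tau_i)_v=0$ for all $i$. The derivative in $\gamma_{\tau_i}$ gives $\tau_i^\top H\tau_i=0$, and hence
$$(H\tau_i)_{r_i}=-(H\tau_i)_{r_{i+1}}=:\phi_i .$$
Let $j=r_i$ with $2\le i\le5$. The derivative in $\Delta_{jj}$ says that the sum of $(H\tau)_j$ over all $\tau\in\mathcal T$ with $j\in\supp\tau$ is zero. The vertex $j$ lies on no other rim, and the terms in which $j$ is a hub vanish. So $\phi_i=\phi_{i-1}$, and all five $\phi_i$ are equal. Moreover,
$$2\phi_i=(H_{vr_i}+H_{r_ir_i})-(H_{vr_{i+1}}+H_{r_{i+1}r_{i+1}}),$$
so $\sum_i\phi_i=0$, and all $\phi_i$ vanish.

We have shown that $H\in\mathcal V$ and $\xi_1=0$. By (\ref{coord}), such matrices form a space of dimension $s+1$. Therefore the differential has rank at least $\nu_0-(s+1)$, and $\dim\mathcal U\ge\nu_0-\kappa_m$.

\medskip
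It is enough to verify (a)--(c) for $\Delta=I$. In the general case one replaces each matrix $H$ by $\Delta^{-1}H\Delta^{-1}$ and notes that the pencils $\A$ and $\Delta\A(\cdot)\Delta$ have the same cones $C_k$. Let $H^0\in\mathcal V$ have $\eta=1$, and let $H^1\in\mathcal V$ have $\zeta_s=1$, the other coordinates (\ref{coord}) being zero in both cases. Since $U\bullet H=\gamma_0\xi_1$ on $\mathcal V$, both matrices are orthogonal to $U$.

\medskip
{\it Step 4. Property (b).} We use repeated squaring, as in the well-known examples of Khachiyan (see \cite{Ramana}) and Sturm \cite{Sturm}. Let $\beta_-$ and $\beta_+$ be the least and the greatest of all the $\beta$'s, and put $M=4\beta_+^2/\beta_-^2$. Define $H(\ep)\in\mathcal V$ by
$$\eta=1,\qquad\zeta_s=\ep,\qquad\zeta_{k-1}=M\zeta_k^2\ \ (k=s,\dots,2),\qquad\xi_1=M\zeta_1^2 .$$
Then $H(\ep)=H^0+\ep H^1+O(\ep^2)$ and $0\le U\bullet H(\ep)=\gamma_0\xi_1=O(\ep^{2^s})$.

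For small $\ep$, the numbers $\xi,\zeta$ of every wheel are nonnegative, so the forms (\ref{wform}) are nonnegative. By (\ref{rel}), $\xi_k\ge M\zeta_k^2$ and $\xi_k=O(\zeta_k^2)$. Hence $H_{b_k'b_k'}$ and $H_{b_k''b_k''}$ are at most $2\zeta_k$ for small $\ep$. For $t\ge0$, the form (\ref{link}) is then at least
$$M\beta_-^2\zeta_k^2(t'+t'')^2-4\beta_+\zeta_k(t'+t'')t_o+t_o^2=\big(2\beta_+\zeta_k(t'+t'')-t_o\big)^2\ge0 .$$
By Step 1, $H(\ep)$ is $G$-copositive.

\medskip
{\it Step 5. Property (a).} The matrix $H^0=H(0)$ is $G$-copositive. Let $H$ be any $G$-copositive matrix with $U\bullet H=0$. Then $H_{a_1a_1}=0$ and $\tau^\top H\tau=0$ for all $\tau\in\mathcal T$. Each $\tau$ is thus an interior minimizer of the form on the orthant of its triangle, which gives (\ref{weq}). So $H\in\mathcal V$ and $\xi_1=0$.

Suppose $\xi_k=0$. Then $\zeta_k=H_{b_k'b_k'}=H_{b_k''b_k''}\ge0$, and (\ref{link}) with $t'=t''=1$ gives
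$$-2(\beta'+\beta'')\zeta_kt_o+\eta t_o^2\ge0\quad\mbox{for all }t_o\ge0 .$$
Hence $\zeta_k=0$, and $\xi_{k+1}=0$ by (\ref{rel}). By induction, $H=\eta H^0$, where $\eta=H_{oo}\ge0$.

\medskip
{\it Step 6. Property (c).} Let $\A^*(U)=0$ and write $H=\pi\A(y)$. We identify vectors of $\R^{n+1}$ with linear functions of $y$. By (\ref{sum}), $Z_1$ contains $e_{a_1}$ and all of $\mathcal T$. By Proposition \ref{pchain}(ii), $H\in\mathcal V$ and $\xi_1=0$ for $y\in\Lambda_1^\perp$.

Put $\sigma_k=e_{b_k'}+e_{b_k''}$ and $u=(\beta_1+\beta_2)e_{a_1}$, with the $\beta$'s of the first main wheel. Then $u$ and $u+\sigma_1$ lie in $Z_1$. The identity
$$uu^\top+(u+\sigma_1)(u+\sigma_1)^\top=2(u+\tfrac12\sigma_1)(u+\tfrac12\sigma_1)^\top+\tfrac12\sigma_1\sigma_1^\top$$
and (\ref{sum}) show that $\sigma_1\in Z_1$.

Let $1\le k\le m$. Suppose that $\sigma_k\in Z_k$ and that $\xi_k=0$ on $\Lambda_k^\perp$. By (\ref{rel}), the linear function
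$$y\mapsto(H\sigma_k)_o+\beta'H_{b_k'b_k'}+\beta''H_{b_k''b_k''}$$
vanishes on $\Lambda_1^\perp$, so it belongs to $\Lambda_1\subset\Lambda_k$. Each of its three terms belongs to $C_k$. By (\ref{sum}), $H_{b_k'b_k'}=0$ on $\Lambda_k^\perp$, and (\ref{rel}) gives $\zeta_k=\xi_{k+1}=0$ on $\Lambda_k^\perp$. On $\mathcal V$, the value $\sigma_{k+1}^\top H\sigma_{k+1}$ is a multiple of $\xi_{k+1}$, so it also vanishes on $\Lambda_k^\perp$. Hence $\sigma_{k+1}\in Z_{k+1}$, and the induction continues. We conclude that $\xi_1=\zeta_1=\dots=\zeta_m=0$ on $\Lambda_m^\perp$, which is (c).

\medskip
{\it Final step.} For any $m\ge0$, condition (\ref{range}) gives $0\le\nu-\nu_0\le\binom{p-13m-15}{2}$. So there is a graph on at most $p-13m-16$ new vertices whose numbers of vertices and edges add up to $\nu-\nu_0$. Add it to $G$ as a disjoint part. The matrices $e_ie_i^\top$ and $(e_i+e_j)(e_i+e_j)^\top$, taken over the new vertices and edges, form a basis of the new part of $\Sy_G$. Add to each $U$ an arbitrary combination of all these matrices with positive coefficients. This raises $\dim\mathcal U$ by $\nu-\nu_0$. The matrices considered in (a) and (c) are orthogonal to each added matrix, by $G$-copositivity in (a) and by (\ref{sum}) in (c). So their new entries vanish, and (a)--(c) hold with the same $H^0$, $H^1$ and $H(\ep)$.
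\end{proof}

\begin{lemma}[Upper bounds]\label{lup}
If (\ref{range}) holds, then
$$\codim\mathcal N_m\le\kappa_m,\qquad\codim\mathcal I_m\le\kappa_m+2,\qquad\codim\mathcal G_m\le\kappa_m+3 .$$
\end{lemma}
\begin{proof}
Put $Y=\R^{n+1}$ when treating $\mathcal N_m$, and $Y=h^\perp$ when treating $\mathcal I_m$ or $\mathcal G_m$. Apply Lemma \ref{lmain} with $\nu=\dim Y+1$, and fix $U\in\mathcal U$ with $\tr U=1$. We consider pencils such that
\begin{equation}\label{iso}
\A^*(U)=0\quad\mbox{and}\quad\pi\A\mbox{ maps $Y$ bijectively onto }\Sy_G\cap U^\perp .
\end{equation}
Put $\delta(\ep)=U\bullet H(\ep)$. Define $d,w,y(\ep)\in Y$ by
$$\pi\A(d)=H^0,\qquad\pi\A(w)=H^1,\qquad\pi\A(y(\ep))=H(\ep)-\delta(\ep)\pi(I).$$
Then $d,w$ are linearly independent, $y(\ep)=d+\ep w+O(\ep^2)$, and $\delta(\ep)^{1/2^m}=O(\ep^2)$. These vectors depend only on $\pi\A$, and the remaining entries of the matrices $A_j$ are at our disposal. We require that
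\begin{equation}\label{open}
\A(d)\mbox{ satisfies (\ref{dom})}\quad\mbox{and}\quad\A(d)_{ii}>0\ \mbox{ for }q<i<p .
\end{equation}
The last diagonal entry is $\A(y)_{pp}=\ell^\top y$, where $\ell=\A^*(e_pe_p^\top)\in C_0$. The vector $\ell$ can be prescribed arbitrarily without violating (\ref{iso}) and (\ref{open}).

\medskip
{\it Case 1: the set $\mathcal N_m$.} Require $d_0>0$ and $\ell^\top d>0$. By property (a) and Lemma \ref{lMS}, $K=\R_+d$. So (\ref{P}) has exactly one feasible point. As $c$ varies, $g$ runs through $d^\perp$, and we require $g^\top w<0$.

By Lemma \ref{lMS}, $\A(y(\ep))+\delta(\ep)I$ is copositive for small $\ep$. If $g$ were in $C_m$, Proposition \ref{pest} would give $\ep\,g^\top w\ge-O(\ep^2)$, which is false. So the dual is not exact, and Lemma \ref{lrec} shows that the problem lies in $\mathcal N_m$.

We have imposed $n+1=\nu-1$ independent equations and some compatible open conditions. The problems obtained form a nonempty manifold of codimension $\nu-1$ in $\Omega$.

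\medskip
{\it Case 2: the set $\mathcal I_m$.} By (\ref{iso}), there is a unique $z$ with $z_0=1$ and $\pi\A(z)=0$. Require
\begin{equation}\label{cc}
(0,c)^\top d=0,\qquad(0,c)^\top w<0,
\end{equation}
and $\ell^\top d>0$. By (a), every feasible vector $(1,x)$ has the form $z+\rho d$ with $\rho\ge0$. By Lemma \ref{lMS}, these vectors are feasible for large $\rho$. So the feasible set is nonempty and the objective is constant on it. Thus the problem is solvable, and
\begin{equation}\label{gz}
g^\top z=g^\top d=0,\qquad g^\top w<0 .
\end{equation}
Suppose $\mu\in J_m$. Since $h^\top y(\ep)=0$, Proposition \ref{pest} applied to $g+\mu h$ and $y(\ep)$ again gives $\ep\,g^\top w\ge-O(\ep^2)$. This is false, so $J_m=\emptyset$.

Here (\ref{iso}) contains $n+1=\nu$ equations and (\ref{cc}) contains one more. We obtain a manifold of codimension $(\nu-1)+2$.

\medskip
{\it Case 3: the set $\mathcal G_m$.} Proceed as in Case 2, but replace $\ell^\top d>0$ by
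$$\ell^\top d=0,\qquad\ell^\top z>0,\qquad\ell^\top w<0 .$$
These conditions are compatible because $d,z,w$ are linearly independent. They give a manifold of codimension $(\nu-1)+3$. As before, the problem is solvable and (\ref{gz}) holds.

Fix $\theta>0$ with $\ell^\top(w+\theta z)>0$. By Lemma \ref{lMS}, the matrix $\A(y(\ep)+\ep\theta z)+\delta(\ep)I$ is copositive for small $\ep$. For any $\mu\in J_m$, Proposition \ref{pest} yields $\ep(g^\top w+\theta\mu)\ge-O(\ep^2)$. Therefore $\inf J_m\ge-g^\top w/\theta>0$.

To see that $J_m\ne\emptyset$, put $\alpha=g^\top w/\ell^\top w>0$ and $\mu=\alpha\,\ell^\top z$. The vector $g+\mu h-\alpha\ell$ is orthogonal to $d$, $w$ and $z$. By (c), $\Lambda_m^\perp\subset\spn\{d,w,z\}$, so this vector lies in $\Lambda_m$. Since $\alpha\ell\in C_0$, we get $g+\mu h\in C_m$.

\medskip
It remains to vary $U$. Let $\mathcal E$ be the set under consideration, and let $j=0,2,3$ in Cases 1, 2, 3, respectively. Consider the semialgebraic set of triples $(U,\A,c)$ such that $U\in\mathcal U$, $\tr U=1$, $(\A,c)\in\mathcal E$ and (\ref{iso}) holds. The matrices $U$ form a set of dimension at least $\nu-\kappa_m-1$, and we have shown that the fibre over each of them has dimension at least $\dim\Omega-(\nu-1)-j$. By (\ref{iso}), the pencil determines $U$, so the projection of this set to $\mathcal E$ is injective. Hence $\dim\mathcal E\ge\dim\Omega-\kappa_m-j$.
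\end{proof}

Lemmas \ref{llow} and \ref{lup} together answer the question posed in the Introduction.

\begin{theorem}\label{T}
Let $m\ge0$, $\kappa_0=1$, and $\kappa_m=m+2$ for $m\ge1$. For all $n$ and $p$, the sets of solvable copositive problems (\ref{P}) on which the extended dual with $m$ levels fails satisfy
$$\codim\mathcal N_m\ge\kappa_m,\qquad\codim\mathcal I_m\ge\kappa_m+2,\qquad\codim\mathcal G_m\ge\kappa_m+3 .$$
If $n$ and $p$ satisfy (\ref{range}), then all three inequalities are equalities.
\end{theorem}

\begin{corollary}\label{C}
Let $k\ge1$ and $m=\max\{1,k-1\}$.
\begin{itemize}
\item[(i)] Let $\varphi:\R^k\to\Omega$ be a $C^1$ family of problems. For almost every $\omega\in\Omega$, the extended dual with $m$ levels is exact for all solvable problems of the shifted family $\varphi+\omega$.
\item[(ii)] Let (\ref{range}) hold with $m-1$ in place of $m$. Then there is an affine family $\varphi:\R^k\to\Omega$ such that every family sufficiently $C^1$-close to it on the unit ball contains a solvable problem for which $m-1$ levels are not enough.
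\end{itemize}
\end{corollary}
\begin{proof}
We have $\kappa_{m-1}\le k<\kappa_m$. The exceptional shifts in (i) form the image of $(\mathcal N_m\cup\mathcal I_m\cup\mathcal G_m)\times\R^k$ under the $C^1$ map $(\omega',u)\mapsto\omega'-\varphi(u)$. The domain is a finite union of manifolds of dimension less than $\dim\Omega$, so the image has measure zero. In (ii), the set $\mathcal N_{m-1}$ contains a manifold of codimension $\kappa_{m-1}\le k$. Choose $\varphi$ so that it meets this manifold transversally at $\varphi(0)$. A transversal intersection persists under small $C^1$ perturbations.
\end{proof}

\begin{remark}
The same proof applies if only a zero gap is required. The standard dual has zero gap throughout the solvable part of a generic family with at most two parameters. For $k\ge3$ parameters, the sharp number of levels is $\max\{1,k-3\}$.
\end{remark}

\begin{remark}
For fixed $m$ and large $p$, condition (\ref{range}) covers all but $O(p)$ of the values $n\le p(p+1)/2$. We have not tried to optimize the constants in it. Outside this range we prove only the lower bounds.
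\end{remark}

\section{Comparison with linear SDP}

Replace $\R^p_+$ by $\R^p$ in section 2, so that the copositive and completely positive cones both become the cone of positive semidefinite matrices. Then (\ref{P}) is an SDP problem, and (\ref{ED}) is equivalent to Ramana's dual \cite[section 4]{KT}. Proposition \ref{pKT} holds by \cite{Ramana}. All the other proofs in sections 2 and 3 carry over. The only change is that Proposition \ref{pchain}(ii) now holds for every $\lambda$, so the remark about supports in the proof of Lemma \ref{lflow} is not needed. For the standard dual this gives a complement to the codimension one theorem of \cite{JS}.

\begin{proposition}\label{pSDP}
For semidefinite problems, $\codim\mathcal I_0\ge3$ and $\codim\mathcal G_0\ge4$ for all $n$ and $p$. Both bounds are attained for $n=p=3$.
\end{proposition}
\begin{proof}
Only the last statement needs a proof. We start from a variant of the standard example with a positive gap:
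$$\A(y)=\begin{pmatrix}0&y_1&y_2\\y_1&y_0+y_2&0\\y_2&0&y_3\end{pmatrix},\qquad c=(0,1,0),\qquad\tau=e_1 .$$
Consider the nearby triples $(\A,c,\tau)$ with $\|\tau\|=1$ and $\A^*(\tau\tau^\top)=0$. They form a manifold of dimension $\dim\Omega-2$. The map $y\mapsto\A(y)\tau$ is onto $\tau^\perp$. Its kernel has a basis $d,z$, close to $(0,0,0,1)$ and $(1,0,0,1)$, with $d_0=0$ and $d_3=z_0=z_3=1$. The matrix $\A(z)$ is positive semidefinite with kernel $\R\tau$. So $\tau$ is determined by $\A$, and the manifold projects injectively to $\Omega$.

Impose the further equation $(0,c)^\top d=0$, which gives codimension three. The feasible vectors $(1,x)$ lie on the line $z+\R d$, and $z$ is one of them. Hence the objective is constant on the feasible set and the problem is solvable. Every dual feasible $U$ satisfies $U\bullet\A(d)=0$.

Let $\lambda$ be the smaller eigenvalue of $\A(d)$ on $\tau^\perp$. It is a smooth function that vanishes at the initial point. Its differential is nonzero, as one sees by adding a multiple of $e_2e_2^\top$ to $A_3$.

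If $\lambda>0$, a dual feasible $U$ must be a multiple of $\tau\tau^\top$, which forces $c=0$. So the dual is infeasible on a set of codimension three.

If $\lambda=0$, the range of $U$ must lie in the plane $\ker\A(d)$. On the three-dimensional space of symmetric matrices with range in this plane, the map $U\mapsto(U\bullet A_j)_{j=1}^3$ takes values in the plane orthogonal to $(d_1,d_2,d_3)$, which contains $c$. At the initial point the map is $U\mapsto(2U_{12},U_{22},0)$. It is onto this plane, and $c$ is the image of a positive semidefinite matrix $U$ of rank two. Both properties persist nearby. The kernel of the map is $\R\tau\tau^\top$, so all dual feasible solutions have the same value, and the gap equals $U\bullet\A(z)>0$. This occurs on a set of codimension four.
\end{proof}

At higher levels the two classes of problems differ. Say that a problem has {\it singularity degree one} (cf.\ \cite{Sturm}) if there is a nonzero matrix $U$ in the dual cone such that $\A^*(U)=0$ and some $\A(1,x)$ lies in the relative interior of the face exposed by $U$. For a solvable SDP problem of this kind, one level of the extended dual is enough \cite{RTW,PatakiExt}. For copositive problems no fixed number of levels is enough, and the restriction does not even make the failures rarer.

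\begin{proposition}\label{pone}
Theorem \ref{T} remains true if $\mathcal N_m$, $\mathcal I_m$ and $\mathcal G_m$ are replaced by their intersections with the set of copositive problems of singularity degree one.
\end{proposition}
\begin{proof}
These intersections are semialgebraic, so it suffices to show that they contain the problems constructed in Lemma \ref{lup}. By property (a), the face $\COP^p\cap U^\perp$ lies in the subspace $L=\{H:\pi(H)\in\R H^0\}$. Let $H=\A(d)/d_0$ in Case 1, and $H=\A(z+\rho d)$ with large $\rho$ in Cases 2 and 3. Then $\pi(H)$ is a positive multiple of $H^0$, the inequalities (\ref{dom}) hold, and $H_{ii}>0$ for all $i>q$. These conditions are open in $L$. By Lemma \ref{lMS}, a neighbourhood of $H$ in $L$ is contained in the face.
\end{proof}

\section{Conclusions and future work}

We have found the codimension of each of the three ways in which the copositive extended dual with a given number of levels can fail. It grows by exactly one with each level after the first. In a generic family of problems, the number of levels needed is therefore bounded by the number of parameters, whatever the order of the matrices and the number of variables. The extremal examples show that the semidefinite and copositive duals, although written by the same rule, are related to facial reduction in different ways.

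Two questions remain open. The first is to find, for a given $m$, the least order $p$ for which the codimension $m+2$ is attained. The second is to describe all components of maximal dimension of the failure sets, as was done in \cite{JS} for badly behaved semidefinite systems.

\end{document}
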